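# Limits of asymptotic efficiency under lack of fit in high-dimensional multivariate linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Gaussian multivariate linear regression with $n$ observations, $k$ explanatory variables, $p\to\infty$ responses and an unknown covariance matrix, where $m=n-k-p$ is of order $n$. Imori (2023) proved that the modified $C_p$ ($MC_p$) is asymptotically loss efficient, assuming in particular that the full model has a small lack of fit. We determine what is achievable when this assumption is deleted and the other conditions are kept. Suppose that the responses share a model and that the candidates include a one-variable model and the full model. Then an efficient selection rule exists if and only if $kp=o(n)$. For nested candidates, the optimal worst-case loss ratio is asymptotically $\min\{k,(1+\sqrt{1+4kp/m})/2\}$. It is attained by minimizing $MC_p$ under a bound on Roy's largest root, whereas every generalized $C_p$ has a ratio at least of order $kp/n$. Estimators that do not have to select a model can do much better: for nested candidates and $k\to\infty$, they can match the best candidate if and only if $k+p=o(n)$.

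**Key words:** Lack of fit; Loss efficiency; Minimax lower bound; Roy's largest root; Variable selection.

## 1 Introduction

A regression model chosen for prediction should perform almost as well as the best candidate. The $C_p$ criterion (Mallows 1973) has this property in univariate regression (Shibata 1981, Li 1987, Shao 1997). One attraction of this theory is that no candidate has to be correct.

With many responses, estimating the covariance matrix becomes a substantial part of the problem. Yanagihara (2020) obtained an efficient generalized $C_p$ ($GC_p$) when the true model is a candidate. Imori (2023) dispensed with a true candidate and allowed each response its own model. That paper shows that the $MC_p$ of Fujikoshi and Satoh (1997) has asymptotic loss efficiency (ALE) even when $k+p$ is a fixed fraction of $n$. One restriction on the mean remains, namely its condition (C2): the lack of fit of the full model must be negligible relative to the noise in every direction.

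One might expect (C2) to be a technical convenience, at least when $k$ and $p$ are small relative to $n$. In univariate regression, generalized cross-validation needs no preliminary variance estimate (Li 1987), and Baraud, Giraud and Huet (2009) gave risk bounds for an arbitrary mean and an unknown variance. Giraud (2011) treated rank selection when the covariance matrix is an unknown multiple of the identity. To our knowledge, the role of (C2) has not been determined for a general covariance matrix. The inefficiency example in Imori (2023) satisfies (C2) and concerns only the tuning of $GC_p$.

In the present paper, we show that the admissible range of dimensions depends on (C2). For Gaussian errors, $k,p\to\infty$, nested candidates from one variable up to the full model, and the remaining conditions of Imori (2023), the ranges are as follows.

| Setting | Range in which the best candidate can be matched |
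|---|---|
| Selection, with (C2) (Imori 2023) | whenever $\lim (k+p)/n<1$ |
| Any estimator, without (C2) | if and only if $k+p=o(n)$ |
| Selection, without (C2) | if and only if $kp=o(n)$ |

For instance, if $k$ and $p$ are of order $n^{2/3}$, every selection rule can lose a factor of order $n^{1/6}$ and every $GC_p$ a factor of order $n^{1/3}$. A simple correction of the $MC_p$ fit loses nothing. We also obtain exact constants beyond the two thresholds. They are governed by the largest root of Roy (1953), whereas $C_p$-type criteria use only a trace.

Section 2 describes the framework. Sections 3 and 4 give upper and lower bounds for selection, Section 5 treats arbitrary estimators, and Section 6 concludes. All proofs are in the Supplementary materials.

## 2 Model selection framework

### 2.1 True and candidate models

We adopt the setting of Imori (2023) and usually suppress the index $n$. The $n\times p$ response matrix is
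$$Y=\Gamma_*+\mathcal E\Sigma_*^{1/2},$$
where $\mathcal E$ has independent $N(0,1)$ entries, and $\Gamma_*$ and $\Sigma_*\succ0$ are unknown. The $n\times k$ design $X$ is non-random and has rank $k$.

A model $M=(M_1,\dots,M_p)$ assigns a nonempty set $M_j\subset\{1,\dots,k\}$ to the $j$th column $y_j$ of $Y$. Its fit and dimension are
$$\hat\Gamma(M)=(P_{M_1}y_1,\dots,P_{M_p}y_p),\qquad d(M)=\sum_j\#M_j,$$
where $P_{M_j}$ projects onto the span of the corresponding columns of $X$. We write $P^\perp=I-P$.

If all $M_j$ coincide, we call $M$ *common*, identify it with $M_1$, and write $k_M=\#M_1$. The full model is $F=\{1,\dots,k\}$. A candidate set $\mathcal M$ is *nested* if it consists of common models of the form $\{1,\dots,j\}$ and contains $\{1\}$ and $F$.

### 2.2 Loss, risk and lack of fit

Let $\|\cdot\|$ be the Euclidean or Frobenius norm and $\sigma_j(\cdot)$ the $j$th largest singular value. The loss of an estimator is $L(\hat\Gamma)=\|(\hat\Gamma-\Gamma_*)\Sigma_*^{-1/2}\|^2$. Put $L(M)=L(\hat\Gamma(M))$ and $R(M)=E\,L(M)$, and let $L^*$ and $R^*$ be their minima over $\mathcal M$. Every candidate incurs the lack of fit of the full model,
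$$\ell=\|P_F^\perp\Gamma_*\Sigma_*^{-1/2}\|^2 .$$

The conditions for ALE in Imori (2023) are the following.

- (C1) $k/n\to c_k$ and $p/n\to c_p$ with $c_k+c_p<1$.
- (C2) $\sigma_1(P_F^\perp\Gamma_*\Sigma_*^{-1/2})^2=o(n)$.
- (C3) For a constant $C_A\ge1$ and all $M\in\mathcal M$, the largest singular value of $(\Sigma_*^{-1/2}\otimes I_n)\,\mathrm{diag}(P_{M_1},\dots,P_{M_p})(\Sigma_*^{1/2}\otimes I_n)$ is at most $C_A$.
- (C4) $\sum_{M\in\mathcal M}\delta^{R(M)}\to0$ for every $\delta\in(0,1)$.
- (C5) $\log\#\mathcal M=o(n)$.

**Throughout the paper we assume (C1), (C5), $p\to\infty$ and $k\ge2$. We never assume (C2).** A sequence of parameters $(\Gamma_*,\Sigma_*)$ is called *regular* if it satisfies (C3) and (C4). Condition (C3) is automatic for common models.

### 2.3 Selection methods and worst-case ratio

Let $m=n-k-p$, $W_0=Y^\top P_F^\perp Y$ and $U(M)=P_FY-\hat\Gamma(M)$. Up to a term free of $M$,
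$$GC_p(M;\alpha_n)=\alpha_n(n-k)\|U(M)W_0^{-1/2}\|^2+2d(M),$$
and $MC_p$ is the case $\alpha_n(n-k)=m-1$. Roy's largest root is
$$\theta(M)=\sigma_1(U(M)W_0^{-1/2})^2 .$$

A selection rule $\hat M$ is any measurable, possibly randomized, choice from $\mathcal M$ based on $Y$. We say that its worst-case ratio is *at most* $\rho_n$ if $L(\hat M)/L^*\le(1+o_p(1))\rho_n$ along every regular sequence. With $\rho_n=1$, this is ALE without (C2). We say that it is *at least* $\rho_n$ if, for every $\varepsilon>0$, some regular sequence satisfies
$$\liminf_{n\to\infty}Pr\{L(\hat M)/L^*\ge(1-\varepsilon)\rho_n\}\ge1/2 .$$

## 3 Asymptotic efficiency under lack of fit

We first bound the effect of lack of fit on $MC_p$. The results of this section allow response-specific models.

**Theorem 3.1.** *Let $\hat M$ minimize $MC_p$. Along every regular sequence,*
$$L(\hat M)\le(1+o_p(1))\{L^*+\theta(\hat M)\,\ell\}.$$
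*If $F\in\mathcal M$, the worst-case ratio of $MC_p$ is at most $1+2(k-1)p/m$. In particular, $MC_p$ then has ALE whenever $kp=o(n)$.*

Because $\ell\le L^*$, the observable quantity $1+\theta(\hat M)$ is an asymptotic upper bound for the loss ratio. This suggests excluding models whose root is large. Define
$$r_n=\min\Big\{k,\ \frac{1+\sqrt{1+4kp/m}}2\Big\}.$$
For later use, note that
$$m(r_n-1)\le kp/r_n\ \text{ with equality if } r_n<k,\qquad r_n\le1+\sqrt{kp/m}.\tag{1}$$

**Theorem 3.2.** *Suppose that $F\in\mathcal M$. The rule*
$$\tilde M=\arg\min\{MC_p(M):M\in\mathcal M,\ \theta(M)\le r_n-1\}$$
*has worst-case ratio at most $r_n$.*

The rule is well defined because $\theta(F)=0$.

## 4 Asymptotic inefficiency of all selection rules

The next theorem shows that $r_n$ cannot be improved, whatever the design.

**Theorem 4.1.** *Suppose that $\mathcal M$ is nested and $\liminf kp/n>0$. Every selection rule has worst-case ratio at least $r_n$.*

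A richer set of common models does not change the order of the excess loss.

**Theorem 4.2.** *Suppose that $\mathcal M$ consists of common models and contains $\{1\}$ and $F$. If $\liminf kp/n>0$, there is a constant $c>0$ such that every selection rule has worst-case ratio at least $1+c\sqrt{kp/n}$. Consequently, a rule with ALE along all regular sequences exists if and only if $kp=o(n)$.*

When $kp/n\to\infty$, no tuning of $GC_p$ comes close to $r_n$.

**Theorem 4.3.** *Suppose that $\mathcal M$ is nested. For any non-random $\alpha_n>0$, the worst-case ratio of $GC_p$ is at least $1+2(k-1)p/\{\alpha_n(n-k)\}$, and also at least $kp/(3n)$. In particular, the bound $1+2(k-1)p/m$ for $MC_p$ is exact.*

For example, if $k\to\infty$ and $kp/n\to1$, the optimal ratio is $(1+\sqrt5)/2$ and that of $MC_p$ is $3$. At $(n,p,k)=(800,160,80)$, one of the simulation settings of Imori (2023), the two asymptotic formulas give about $5.3$ and $46$.

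The proofs of these three theorems use a very large lack of fit. However, a mild violation of (C2) already rules out ALE.

**Theorem 4.4.** *Suppose that $\mathcal M$ is nested and $\liminf kp/n>0$. For every $\tau>0$ there is a constant $s>1$ such that every selection rule has worst-case ratio at least $s$, even over the regular sequences for which $\Sigma_*$ is diagonal with entries in $[1/(1+\tau),1]$, $\Gamma_*$ has rank at most one, and $\ell\le(\tau+o(1))n$.*

Hence, in this range, the bound $o(n)$ in (C2) cannot be replaced by any fixed positive multiple of $n$.

## 5 Estimators beyond selection

Lack of fit can hide an important signal in a single direction of the response space. A selection rule protects itself by adding variables to all $p$ responses, at a cost of order $kp$. A general estimator can correct that direction alone.

Let $\hat M$ minimize $MC_p$. For $\lambda>0$, let $\tilde\Gamma_\lambda$ minimize $\|(\Gamma-\hat\Gamma(\hat M))W_0^{-1/2}\|$ over Roy's confidence region
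$$\{\Gamma=XB:\ (P_FY-\Gamma)^\top(P_FY-\Gamma)\preceq\lambda W_0\}.$$
If $U(\hat M)W_0^{-1/2}=\sum_i s_ia_ib_i^\top$ is a singular value decomposition, then
$$\tilde\Gamma_\lambda=\hat\Gamma(\hat M)+\sum_i(s_i-\sqrt\lambda)_+\,a_ib_i^\top W_0^{1/2}.$$
Soft thresholding of singular values is a familiar device in low-rank estimation (e.g., Koltchinskii, Lounici and Tsybakov 2011). Here it is applied to the residual of the selected model, and no rank assumption is made. Define
$$\rho_*=\sec^2\big(\arcsin\sqrt{c_k}+\arcsin\sqrt{c_p}\big).$$

**Theorem 5.1.** *The following statements hold along every regular sequence.*

*(i) If $k+p=o(n)$ and $\lambda=\sqrt{(k+p)/n}$, then $L(\tilde\Gamma_\lambda)\le(1+o_p(1))L^*$.*

*(ii) For any constants with $\rho>1+\lambda>\rho_*$, there is $C=C(\rho,\lambda,C_A,c_k,c_p)$ such that, with probability tending to one,*
$$L(\tilde\Gamma_\lambda)\le\rho\,\ell+C(R^*-\ell).\tag{2}$$

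Thus the loss ratio is bounded throughout (C1). The coefficient of the lack of fit in (2) is optimal.

**Theorem 5.2.** *Suppose that $\mathcal M$ is nested and $k\to\infty$. Let $\hat\Gamma$ be any measurable $n\times p$ matrix-valued function of $Y$, and let $0<\rho<\rho_*$ and $C>0$. Then some regular sequence satisfies*
$$Pr\{L(\hat\Gamma)>\rho\,\ell+C(R^*-\ell)\}\to1 .$$
*Consequently, an estimator with $L(\hat\Gamma)\le(1+o_p(1))L^*$ along all regular sequences exists if and only if $k+p=o(n)$.*

## 6 Conclusions

For sets of common models containing $\{1\}$ and $F$, condition (C2) can be deleted from the ALE theorem of Imori (2023) exactly when $kp=o(n)$. Outside this range, the optimal ratio for nested candidates is $r_n$, and it is attained by adding a constraint on Roy's largest root to $MC_p$. If the fit need not be one of the candidates, projection onto Roy's confidence region extends efficiency to $k+p=o(n)$.

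Some questions remain open. For a given non-nested set of common models, we have determined only the order of the excess ratio. For general estimators with $c_k+c_p>0$, we have determined the best coefficient of $\ell$ in (2), but not the best $C$. Finally, our upper bounds concern convergence in probability under Gaussian errors, and we have not proved mean efficiency.

## References

Baraud, Y., Giraud, C. and Huet, S. (2009). Gaussian model selection with an unknown variance. *The Annals of Statistics 37*, pp. 630–672.

Fujikoshi, Y. and Satoh, K. (1997). Modified AIC and $C_p$ in multivariate linear regression. *Biometrika 84*, pp. 707–716.

Giraud, C. (2011). Low rank multivariate regression. *Electronic Journal of Statistics 5*, pp. 775–799.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics 50*, pp. 265–289.

Imori, S. (2023). Asymptotic optimality of $C_p$-type criteria in high-dimensional multivariate linear regression models. *Statistica Sinica 33*, pp. 1233–1248. Numbering follows the version of July 24, 2021.

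Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics 39*, pp. 2302–2329.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *The Annals of Statistics 15*, pp. 958–975.

Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics 195*, pp. 491–523.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics 15*, pp. 661–675.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* John Wiley & Sons.

Roy, S. N. (1953). On a heuristic method of test construction and its use in multivariate analysis. *The Annals of Mathematical Statistics 24*, pp. 220–238.

Shao, J. (1997). An asymptotic theory for linear model selection. *Statistica Sinica 7*, pp. 221–264.

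Shibata, R. (1981). An optimal selection of regression variables. *Biometrika 68*, pp. 45–54.

Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *The Annals of Statistics 8*, pp. 937–957.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics 36*, pp. 646–664.

Yanagihara, H. (2020). High-dimensionality-adjusted asymptotically loss and mean efficient $GC_p$ criterion for normal multivariate linear regression models. *TR 20-03, Statistical Research Group*, Hiroshima University.

## A Supplementary materials

The letters $c,C$ denote positive constants that may change from line to line, and $n$ is taken sufficiently large. We use two standard facts without comment: Gaussian concentration for Lipschitz functions, and the existence of an $\eta$-net with at most $(3/\eta)^j$ points on the unit sphere of $\mathbb R^j$.

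### A.1 Preliminaries

Let $(G,G_\perp)$ be an orthogonal matrix with $GG^\top=P_F$. Put
$$Z_1=G^\top\mathcal E,\qquad Z_2=G_\perp^\top\mathcal E,\qquad D=G_\perp^\top\Gamma_*\Sigma_*^{-1/2},$$
$$W=(D+Z_2)^\top(D+Z_2),\qquad \Omega=(m-1)W^{-1},\qquad N=I_p+D^\top D/n .$$
The matrices $Z_1$ and $Z_2$ are independent and standard Gaussian, and $\ell=\|D\|^2$. For a $k\times p$ matrix $T$ or its vectorization, write $\|T\|_\Phi^2=\mathrm{tr}(T\Phi T^\top)$. Let $\bar\Phi=\Phi\otimes I_k$.

For a model $M$, define
$$T(M)=G^\top(\hat\Gamma(M)-\Gamma_*)\Sigma_*^{-1/2},\qquad Q(M)=Z_1-T(M).$$
With $z=\mathrm{vec}\,Z_1$, we have $\mathrm{vec}\,T=Az-t$. Here $t=t(M)$ is non-random, and $A=A(M)$ is the matrix in (C3) restricted to the range of $I_p\otimes G$. It is idempotent of rank $d=d(M)$. Writing $v=\|A\|^2$ and $x(M)=\|t\|^2+v$, we obtain
$$L=\ell+\|T\|^2,\quad R=\ell+x,\quad MC_p=\|Q\|_\Omega^2+2d,\quad (m-1)\theta=\sigma_1(Q\Omega^{1/2})^2 .$$
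Let $M^*$ minimize $R$, and put $x^*=x(M^*)=R^*-\ell$.

An idempotent matrix is the identity on its range, so its nonzero singular values are at least one. Hence
$$p\le d\le\textstyle\sum_j\sigma_j(A)\le v\le C_A^2d.\tag{3}$$
For the same reason, $(I-A)(I-A)^\top$ is the sum of an orthogonal projection of rank $kp-d$ and a positive semidefinite matrix. The trace of the latter is $\|I-A\|^2-(kp-d)=v-d$. Thus, for $0\preceq K\preceq I_{kp}$,
$$\mathrm{tr}K-d\le\mathrm{tr}\{K(I-A)(I-A)^\top\}\le\mathrm{tr}K+v-d.\tag{4}$$

The first lemma is a standard tail bound (see Imori 2023, Lemmas A.1 and A.3).

**Lemma A.1.** *Let $z$ be standard Gaussian and $K$ symmetric. If $\sigma_1(K)\le C$ and $\|K\|^2+\|h\|^2\le Ca$, then*
$$Pr(|z^\top Kz-\mathrm{tr}K+h^\top z|>\varepsilon a)\le4e^{-ca},$$
*where $c$ depends only on $C$ and $\varepsilon$.*

The next lemma takes the place of (C2). All of its bounds are uniform in $D$.

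**Lemma A.2.** *There is a non-random matrix $\Psi$ with $0\prec\Psi\preceq I_p$ and $\mathrm{tr}(\Psi^{-1}-I_p)\le\ell/m$ that has the following properties.*

*(i) For a constant $c_0>0$, with probability at least $1-e^{-cn}$,*
$$\sigma_1(Z_2)\le3\sqrt n,\qquad c_0nN\preceq W\preceq18nN,\qquad\Omega\preceq C\Psi .$$

*(ii) For every $\varepsilon>0$ there is $c>0$ such that, for all non-random $K\succeq0$,*
$$Pr\{|\mathrm{tr}(K\Omega)-\mathrm{tr}(K\Psi)|>\varepsilon\,\mathrm{tr}(K\Psi)\}\le e^{-cn}.$$

*Proof.* By orthogonal invariance, we may take $D$ rectangular diagonal with entries $\delta_1,\dots,\delta_p\ge0$. Let $\mathcal G$ be the event that $\sigma_1(Z_2)\le3\sqrt n$ and $W\succeq c_0nN$. We first bound $Pr(\mathcal G^c)$ by the usual net argument for tall random matrices (e.g., Litvak et al. 2005).

The inequality $\sigma_1(Z_2)\le3\sqrt n$ fails with probability at most $e^{-n/2}$. When it holds, $H=(D+Z_2)N^{-1/2}$ satisfies $\sigma_1(H)\le4\sqrt n$. For a unit vector $w$, put $s=\|N^{-1/2}w\|$. Then $Hw$ is Gaussian with covariance $s^2I$, and its mean has squared norm $n(1-s^2)$.

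If $s\le1/10$, then $\|Hw\|>\sqrt n/2$ whenever $\sigma_1(Z_2)\le3\sqrt n$. If $s>1/10$, bounding the Gaussian density by its maximum gives $Pr(\|Hw\|\le5\eta\sqrt n)\le(C\eta)^{n-k}$. For $\eta<1/10$, an $\eta$-net therefore yields
$$Pr\{\sigma_p(H)\le\eta\sqrt n,\ \sigma_1(Z_2)\le3\sqrt n\}\le(3/\eta)^p(C\eta)^{n-k}\le(3C)^n\eta^m .$$
By (C1), this is at most $e^{-n}$ for a small constant $\eta$. Take $c_0=\eta^2$. On $\mathcal G$ we also have $W\preceq2D^\top D+18nI\preceq18nN$.

Next, let $Z_2$ and $Z_2'$ both lie in $\mathcal G$, with corresponding matrices $W$ and $W'$. Because $W\succeq c_0nI$, the triangle inequality gives
$$W'\preceq\big(1+\|Z_2-Z_2'\|/\sqrt{c_0n}\big)^2W .$$
The same holds with the roles exchanged. Hence, for $K\ne0$, the function $\log\mathrm{tr}(K\Omega)$ of $Z_2$ is $2/\sqrt{c_0n}$-Lipschitz on $\mathcal G$. Extend it to a function $f$ on the whole space with the same constant. Then
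$$Pr(|f-Ef|>a)\le2e^{-c_0na^2/8},\qquad E|e^{f-Ef}-1|=O(n^{-1/2}).$$
Therefore $\Psi_0=E(\Omega\mid\mathcal G)$ satisfies $\mathrm{tr}(K\Psi_0)=(1+o(1))e^{Ef}$ uniformly in $K$ and $D$. This proves (ii) with $\Psi_0$ in place of $\Psi$.

Changing the signs of both row $j$ and column $j$ preserves $D$, $\mathcal G$ and the law of $Z_2$. It reverses the signs of the off-diagonal entries in row $j$ of $\Omega$, so $\Psi_0$ is diagonal.

Moreover, $1/(W^{-1})_{jj}$ is the squared distance from column $j$ of $D+Z_2$ to the span of the other columns. Given those columns, it is noncentral chi-square with $m+1$ degrees of freedom and noncentrality at most $\delta_j^2$. By Chebyshev's inequality, it lies between $(1-o(1))m$ and $(1+o(1))(m+\delta_j^2)$ with probability tending to one. Comparing this with (ii) for $\Psi_0$, we obtain, uniformly in $j$,
$$\frac{1-o(1)}{1+\delta_j^2/m}\le(\Psi_0)_{jj}\le1+o(1).$$

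Let $\Psi$ be diagonal, with $\Psi_{jj}$ the point of $[(1+\delta_j^2/m)^{-1},1]$ nearest to $(\Psi_0)_{jj}$. Then $\Psi_{jj}/(\Psi_0)_{jj}\to1$ uniformly, so (ii) holds for $\Psi$. Also $\mathrm{tr}(\Psi^{-1}-I)\le\ell/m$. Finally, $\Omega\preceq c_0^{-1}N^{-1}\preceq C\Psi$ on $\mathcal G$. □

Define
$$x_\Psi(M)=E\|T\|_\Psi^2,\qquad J(M)=E(\|Q\|_\Psi^2-\|Z_1\|_\Psi^2)+2d .$$
Direct expansion gives $J=x_\Psi+2\,\mathrm{tr}\{(I-\bar\Psi)A\}$. From (3), (4) and $\mathrm{tr}(I-\Psi)\le\ell/m$, we obtain
$$\|t\|_\Psi^2+d\le J\le2x,\qquad x_\Psi\le\min(x,C_A^2J),\qquad|J-x_\Psi|\le2C_Ak\ell/m.\tag{5}$$
The next lemma follows the uniform approximation scheme of Li (1987) and Imori (2023). Part (a) is a consequence of Lemma A.7 of the latter paper.

**Lemma A.3.** *Along a regular sequence, uniformly in $M\in\mathcal M$:*

*(a) $L=(1+o_p(1))R$;*

*(b) $MC_p=\|Z_1\|_\Omega^2+J+o_p(\ell+J)$;*

*(c) $J=x-\|Q\|_{I-\Psi}^2+\|Z_1\|_{I-\Psi}^2+o_p(R)$;*

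*(d) $\|T\|_\Omega^2=x_\Psi+o_p(\ell+J)$.*

*Proof.* For fixed $0\preceq\Phi\preceq CI$, we have
$$\begin{aligned}\|T\|_\Phi^2&=\|t\|_\Phi^2-2t^\top\bar\Phi Az+z^\top A^\top\bar\Phi Az,\\ \|Q\|_\Phi^2-\|Z_1\|_\Phi^2&=\|t\|_\Phi^2+2t^\top\bar\Phi(I-A)z+z^\top(A^\top\bar\Phi A-\bar\Phi A-A^\top\bar\Phi)z .\end{aligned}$$
Lemma A.1 applies to both expressions with any $a\ge c(\|t\|_\Phi^2+v)$. Take $a=R$ and sum the tail bounds using (C4). The choice $\Phi=I$ gives (a). The choice $\Phi=I-\Psi$ gives (c), because $E(\|Q\|^2-\|Z_1\|^2)+2d=x$.

For (b) and (d), we first observe that $\sum_M\delta^{\ell+J(M)}\to0$ for every $\delta\in(0,1)$. For those $n$ with $\ell\ge m$, this follows from (C5). For the others, $\Psi\succeq I/2$, so $J\ge x/(2C_A^2)$ and (C4) applies.

Now condition on $Z_2$ in the event of Lemma A.2(i), and take $\Phi=\Omega$ and $a=\ell+J$. Both expressions are uniformly within $o_p(\ell+J)$ of their conditional means. By (3), each conditional mean is $\|t\|_\Omega^2$ plus a linear function of $\Omega$ bounded in absolute value by $3v\,\sigma_1(\Omega)$. Such a function equals $\mathrm{tr}(K_+\Omega)-\mathrm{tr}(K_-\Omega)$ for non-random $K_\pm\succeq0$ with $\mathrm{tr}K_++\mathrm{tr}K_-\le3v$.

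By Lemma A.2(ii) and (C5), replacing $\Omega$ by $\Psi$ in these means causes an error that is uniformly $o_p(\|t\|_\Psi^2+v)=o_p(J)$. □

### A.2 Proofs of Theorems 3.1 and 3.2

**Lemma A.4.** *Along a regular sequence, uniformly over all pairs with $MC_p(M)\le MC_p(M')$,*
$$R(M)\le(1+o_p(1))\{R(M')+\theta(M)\ell\}.$$

*Proof.* By Lemma A.3(b), (c) and (5), $MC_p$ equals $R-\|Q\|_{I-\Psi}^2+o_p(R)$ up to a term free of the model. Since $\|Q(M')\|^2_{I-\Psi}\ge0$,
$$R(M)\le(1+o_p(1))\{R(M')+\|Q(M)\|_{I-\Psi}^2\}.$$
Let $\mu$ be the largest eigenvalue of $Q\Psi Q^\top$, with unit eigenvector $u$. Then $Q^\top Q\preceq\mu\Psi^{-1}$, so
$$\|Q\|_{I-\Psi}^2\le\mu\,\mathrm{tr}(\Psi^{-1}-I)\le\mu\ell/m .$$
Given $Z_1$, apply Lemma A.2(ii) with $K=Q^\top uu^\top Q$. By (C5), uniformly in $M$,
$$\mu\le(1+o_p(1))\,u^\top Q\Omega Q^\top u\le(1+o_p(1))\,m\theta(M).\qquad\square$$

*Proof of Theorem 3.1.* The first assertion follows from Lemma A.4 with $M'=M^*$ and Lemma A.3(a). If $F\in\mathcal M$, then
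$$(m-1)\theta(\hat M)+2p\le MC_p(\hat M)\le MC_p(F)=2kp .$$
Together with $\ell\le L^*$, this gives the remaining assertions. □

**Lemma A.5.** *Along a regular sequence, for every $\varepsilon>0$,*
$$\sqrt{m\theta(M^*)}\le(1+\varepsilon)\sqrt{x^*}+O_p(\sqrt k).$$

*Proof.* Suppose first that $c_k>0$. We have
$$\sigma_1(Q\Omega^{1/2})\le\|T\|_\Omega+\sigma_1(Z_1)\sigma_1(\Omega)^{1/2},$$
and the last term is $O_p(\sqrt n)=O_p(\sqrt k)$. Lemma A.2(ii), applied given $Z_1$, shows that $\|T\|_\Omega\le(1+o_p(1))\|T\|$. Since $\|T\|$ is $C_A$-Lipschitz in $z$, it is at most $\sqrt{x^*}+O_p(1)$.

Now suppose that $c_k=0$. For a unit vector $u\in\mathbb R^k$, (4) with $K=I_p\otimes uu^\top$ gives
$$E\|Q^\top u\|^2\le\|t\|^2+p+v-d\le x^* .$$
The function $\|Q^\top u\|$ is $(1+C_A)$-Lipschitz in $z$. Thus an $\eta$-net gives $\sigma_1(Q)\le(1-\eta)^{-1}\sqrt{x^*}+O_p(\sqrt k)$.

Given $Z_1$, the unit sphere of the row space of $Q$ has an $\eta$-net with $e^{o(n)}$ points. By Lemma A.2(ii), $a^\top\Omega a\le1+\eta$ at all of these points with probability tending to one. On this event,
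$$\sigma_1(Q\Omega^{1/2})\le(1+\eta)^{1/2}(1-\eta)^{-1}\sigma_1(Q).$$
Taking $\eta$ small proves the lemma. □

*Proof of Theorem 3.2.* If $\theta(M^*)\le r_n-1$, Lemma A.4 with $M'=M^*$ gives $R(\tilde M)\le(1+o_p(1))r_nR^*$. Otherwise, we use $M'=F$ and obtain
$$R(\tilde M)\le(1+o_p(1))(r_n\ell+kp).$$
It remains to show that $kp/r_n\le(1+o_p(1))x^*$ in this case. If $r_n=k$, this follows from $x^*\ge p$. If $r_n<k$, then (1) gives $kp/r_n=m(r_n-1)<m\theta(M^*)$. Moreover, $r_n=O(\sqrt p)$ implies $k=o(kp/r_n)$, so Lemma A.5 gives the required bound. Lemma A.3(a) completes the proof. □

### A.3 Proofs of Theorems 4.1–4.4

All models in this section are common. By (C5), a sequence is regular whenever $R^*\ge cn$. The following lemma uses the fact that almost any data matrix can be regarded as a mean matrix observed with very little noise.

**Lemma A.6.** *Fix $n$, a rule $\hat M$, a set $\mathcal B\subset\mathcal M$ and $\rho>0$. Let $\pi(y)=Pr(\hat M\in\mathcal B\mid Y=y)$. Let $\mathcal T$ be the open set of matrices $y$ for which some $u\in\mathbb R^p$ satisfies*
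$$\|P_M^\perp yu\|^2>\rho\|P_F^\perp yu\|^2>0\quad\text{for all }M\in\mathcal B .$$

*(i) If $\pi>1/2$ on a subset of $\mathcal T$ of positive Lebesgue measure, then some parameter with $\ell\ge n$ satisfies $Pr\{L(\hat M)>\rho L(F)\}\ge1/2$.*

*(ii) Otherwise, $Pr(\hat M\notin\mathcal B)\ge Pr(Y\in\mathcal T)/2$ under every parameter.*

*Proof.* Part (ii) holds because $Y$ has a density. For (i), choose a Lebesgue point $y\in\mathcal T$ of $\pi$ with $\pi(y)>1/2$, and a corresponding $u$. For small $\eta>0$, the matrix $\Phi=uu^\top+\eta I$ satisfies
$$\|P_M^\perp y\Phi^{1/2}\|^2>\rho\|P_F^\perp y\Phi^{1/2}\|^2>0\quad\text{for all }M\in\mathcal B .$$
Set $\Gamma_*=y$ and $\Sigma_*=s^2\Phi^{-1}$, and let $s\to0$ with $n$ fixed. Then $\ell\to\infty$, and $s^2L(M)\to\|P_M^\perp y\Phi^{1/2}\|^2$ in probability for every $M$. Also $E\pi(Y)\to\pi(y)$, because $y$ is a Lebesgue point of a bounded function. Any sufficiently small $s$ proves (i). □

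For a unit vector $w\in\mathbb R^n$ and $b\ge0$, let $\mathbb P_{w,b}$ denote the law under $\Gamma_*=\sqrt b\,we_1^\top$ and $\Sigma_*=I_p$. Let $w_k$ be a unit vector in the column space of $X$ that is orthogonal to its first $k-1$ columns.

*Proof of Theorem 4.1.* Put $b=kp/r_n-p\ge0$. Under $\mathbb P_{w_k,b}$, we have $R(F)=kp$ and $R(M)=b+pk_M$ for $M\ne F$. By (1) and $\liminf kp/n>0$, $R^*=kp/r_n\ge cn$. Hence this sequence is regular, and
$$L(F)/L^*=(1+o_p(1))r_n.\tag{6}$$

The vector $a=Y^\top w_k\sim N_p(\sqrt b\,e_1,I)$ is independent of the central Wishart matrix $W_0$. Therefore $\|a\|^2/(a^\top W_0^{-1}a)\sim\chi^2_{m+1}$ (Muirhead 1982, Theorem 3.2.12). Put $u=W_0^{-1}a$. For every $M\ne F$, we have $P_M^\perp\succeq P_F^\perp+w_kw_k^\top$, and thus
$$\frac{\|P_M^\perp Yu\|^2}{\|P_F^\perp Yu\|^2}\ge1+a^\top W_0^{-1}a=1+(1+o_p(1))\frac{b+p}m\ge(1+o_p(1))r_n,$$
where the last step uses (1).

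Apply Lemma A.6 with $\mathcal B=\mathcal M\setminus\{F\}$ and $\rho=(1-\varepsilon)r_n$. We have just shown that $\mathbb P_{w_k,b}(\mathcal T)\to1$. For those $n$ in case (i), use the parameter supplied by the lemma. For the others, use $\mathbb P_{w_k,b}$. Then $\hat M=F$ with probability at least $1/2-o(1)$, and (6) applies. The resulting sequence has $R^*\ge cn$ and proves the theorem. □

*Proof of Theorem 4.2.* Let $\mathcal B=\{M\in\mathcal M:k_M\le k/2\}$, so that $\#\mathcal B\le2^k$. For $\xi\sim N_j(\mu,I)$ with $j\ge k/2$ and any $h>0$, Markov's inequality gives
$$Pr(\|\xi\|^2\le a)\le(1+2h)^{-k/4}\exp\Big\{ha-\frac{h\|\mu\|^2}{1+2h}\Big\}.\tag{7}$$

Let $g$ be standard Gaussian in the column space of $X$. Use (7) with $1+2h=2^{12}$ and $a=2^{-12}k$. The probability that $\|(P_F-P_M)g\|^2\le2^{-12}k$ for some $M\in\mathcal B$ is at most $(\sqrt e/4)^k<1/2$. Also $Pr(\|g\|^2>2k)\le1/2$. Hence there is a unit vector $w$ in this column space with
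$$\|(P_F-P_M)w\|^2\ge c_1:=2^{-13}\quad\text{for all }M\in\mathcal B .$$

Choose $0<\omega<\liminf kp/n$ and put $b=\sqrt{\omega kpn}/6$. Then $cn\le b\le kp/6$ and $b+p\le C\sqrt{kpn}$. Under $\mathbb P_{w,b}$, we have $R(M)\ge c_1b$ on $\mathcal B$, $R(M)\ge p+kp/3$ outside $\mathcal B$, and $R(\{1\})\le b+p$. Thus the sequence is regular, and
$$\frac{R(M)}{R^*}\ge1+\frac{kp/6}{b+p}\ge1+c\sqrt{kp/n}\quad\text{for all }M\notin\mathcal B.\tag{8}$$

Next, use (7) with $h=15/2$ and $a=c_1b/32$. With probability at least $1-e^{-15c_1b/64}$,
$$\|(P_F-P_M)Ye_1\|^2>c_1b/32\quad\text{for all }M\in\mathcal B .$$
Also $\|P_F^\perp Ye_1\|^2\le2n$ with probability tending to one. Taking $u=e_1$ shows that $\mathbb P_{w,b}(\mathcal T)\to1$ in Lemma A.6 for $\rho=1+c_1b/(64n)$. As in the preceding proof, the two cases of that lemma, (8) and Lemma A.3(a) give the lower bound.

If $kp/n\not\to0$, apply this bound along a subsequence on which $kp/n$ is bounded below. If $kp/n\to0$, Theorem 3.1 gives ALE. □

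*Proof of Theorem 4.3.* Put $a=2(1-\varepsilon)(k-1)p/\{\alpha_n(n-k)\}$. Choose $y$ with $y^\top P_F^\perp y=I_p$ and $P_Fy=\sqrt a\,w_ke_1^\top$. At this data point, $GC_p(F)=2kp$, while
$$GC_p(M)=2(1-\varepsilon)(k-1)p+2pk_M\quad\text{for }M\ne F .$$
Hence $\{1\}$ is the unique minimizer in a neighborhood of $y$. Moreover, $\|P_{\{1\}}^\perp ye_1\|^2=(1+a)\|P_F^\perp ye_1\|^2$. Lemma A.6(i) with $\mathcal B=\{\{1\}\}$ proves the first bound.

For those $n$ with $\alpha_n(n-k)\le3m$, the first bound implies the second. For the other $n$, take $\Gamma_*=0$ and $\Sigma_*=I$. Condition (C4) holds because $\sum_{j\ge1}\delta^{pj}\to0$. Here $\Psi=I$. By Lemmas A.1 and A.2(ii),
$$\|Q(M)\|_\Omega^2=(1+o_p(1))(k-k_M)p$$
uniformly over $k_M\le k/2$. Since $\alpha_n(n-k)>3m$, all these models have a larger $GC_p$ than $F$ with probability tending to one. The loss ratio is then at least $(1+o_p(1))k/2$, and $k/2>kp/(3n)$. □

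The next proof uses a random mean that imitates noise. This is a known device in lower bounds for variance estimation (e.g., Wang et al. 2008).

*Proof of Theorem 4.4.* Let $s_n$ be the positive root of
$$f(s)=\{\tau(n-k)+kp\}s^2-\tau ms-(1+\tau)kp .$$
We have $f(1)=-\tau(k-1)p$, $f(k)>0$ and $f(1+\tau)>0$, and all coefficients are $O(kp)$. Thus $\liminf s_n>1$ and $s_n<\min(k,1+\tau)$.

Put $b=kp/s_n-p$. Under $\mathbb P_{w_k,b}$, we have $\ell=0$, $R^*\ge cn$ and $R(F)/R^*=s_n$. Use this parameter whenever it gives $Pr(\hat M=F)\ge1/2$.

For the other $n$, let $g\sim N_n(0,\tau I/(1+\tau))$ and consider
$$\Gamma_*=(\sqrt b\,w_k+g)e_1^\top,\qquad\Sigma_*=\mathrm{diag}\{1/(1+\tau),1,\dots,1\}.$$
After averaging over $g$, the law of $Y$ is exactly $\mathbb P_{w_k,b}$. With probability tending to one,
$$|\ell-\tau(n-k)|\le n^{2/3},\qquad|w_k^\top g|\le\log n .$$
Hence some fixed $g$ with these properties gives $Pr(\hat M\ne F)\ge1/2-o(1)$. For this parameter $R^*\ge\ell\ge cn$, and every $M\ne F$ satisfies
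$$\frac{R(M)}{R(F)}\ge(1+o(1))\frac{\tau(n-k)+(1+\tau)b+p}{\tau(n-k)+kp}=(1+o(1))s_n .$$
Lemma A.3(a) proves the theorem for any $s\in(1,\liminf s_n)$. □

### A.4 Proofs of Theorems 5.1 and 5.2

We first show that Roy's confidence region keeps its coverage under any lack of fit.

**Lemma A.7.** *If $\lambda>\rho_*-1$ is fixed, then $Pr(Z_1^\top Z_1\preceq\lambda W)\to1$ for every sequence $D$.*

*Proof.* We use the comparison theorem of Gordon (1985) in the following form. Suppose that two centered Gaussian arrays satisfy $E\xi_{ij}\xi_{i'j'}\ge E\xi'_{ij}\xi'_{i'j'}$, with equality when $i=i'$. Then $\min_i\max_j(\xi_{ij}+a_{ij})$ is stochastically at least $\min_i\max_j(\xi'_{ij}+a_{ij})$ for any constants $a_{ij}$. By approximation, this extends to continuous processes on compact sets.

Write $\lambda=\tan^2\phi$ with $0<\phi<\pi/2$. Put $\phi_k=\arcsin\sqrt{c_k}$ and $\phi_p=\arcsin\sqrt{c_p}$, so that $\phi>\phi_k+\phi_p$. For unit vectors $u\in\mathbb R^p$, $w_1\in\mathbb R^k$ and $w_2\in\mathbb R^{n-k}$, let $y=(w_1^\top\cos\phi,\,w_2^\top\sin\phi)^\top$. Take $i=(u,w_1)$, $j=w_2$ and
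$$\xi=y^\top\binom{Z_1}{Z_2}u+\gamma,\qquad\xi'=y^\top\binom{g'}{g}+h^\top u,\qquad a=w_2^\top Du\sin\phi,$$
where $\gamma,g',g,h$ are independent and standard Gaussian. The covariances at two indices differ by $(1-y^\top y')(1-u^\top u')$, so the theorem applies. It shows that
$$\min_{\|u\|=1}\{\|(D+Z_2)u\|\sin\phi-\|Z_1u\|\cos\phi\}+\gamma$$
is stochastically at least
$$\Xi=\min_{\|u\|=1}\{\|Du+g\|\sin\phi-\|g'\|\cos\phi+h^\top u\}.$$
It suffices to prove that $\Xi\ge c\sqrt n$ with probability tending to one.

Take $D$ diagonal as in Lemma A.2. For a unit vector $u$, put
$$\beta=h^\top u,\qquad s=\frac{g^\top Du}{\|Du\|^2},\qquad\alpha=s\|Du\|,$$
with $s=0$ if $Du=0$. Then $\|Du+g\|^2\ge\|g\|^2-\alpha^2$. If $\beta\ne0$,
$$\alpha^2+\beta^2=\sum_{j=1}^p\{2(s\delta_jg_j+\beta h_j)u_j-(s^2\delta_j^2+\beta^2)u_j^2\}\le f(s/\beta),$$
where we maximized over each $u_j$ and set
$$f(q)=\sum_{j=1}^p\{g_j\sin\vartheta_j(q)+h_j\cos\vartheta_j(q)\}^2,\qquad\vartheta_j(q)=\arctan(q\delta_j).$$
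If $\beta=0$, then $\alpha^2\le\sum_{j\le p}g_j^2$.

For fixed $q$, $f(q)\sim\chi_p^2$. The functions $\vartheta_j$ are continuous and nondecreasing, and their sum ranges over an interval of length at most $\pi p$. Hence there are $O(p)$ non-random points such that every $q$ has one of them, $q'$, with $\sum_j|\vartheta_j(q)-\vartheta_j(q')|\le1$. For this point,
$$|f(q)-f(q')|\le\max_j(g_j^2+h_j^2)=O_p(\log n).$$
A union bound for chi-square tails now shows that, with probability tending to one,
$$\alpha^2+\beta^2\le p':=p+n^{2/3}<\|g\|^2\quad\text{for all }u .$$

The function $\sqrt{\|g\|^2-\alpha^2}\,\sin\phi-\sqrt{p'-\alpha^2}$ is increasing in $\alpha^2\in[0,p']$. Therefore
$$\Xi\ge\|g\|\sin\phi-\|g'\|\cos\phi-\sqrt{p'}=\sqrt n\,\{\sin(\phi-\phi_k)-\sin\phi_p+o_p(1)\},$$
and $\sin(\phi-\phi_k)>\sin\phi_p$. □

*Proof of Theorem 5.1.* Let $\mathcal C=\{V\in\mathbb R^{k\times p}:V^\top V\preceq\lambda W\}$, which is a symmetric convex set. By the definition of $\tilde\Gamma_\lambda$, the matrix $V=G^\top(Y-\tilde\Gamma_\lambda)\Sigma_*^{-1/2}$ is the projection of $Q(\hat M)$ onto $\mathcal C$ in the norm $\|\cdot\|_\Omega$. With $\tilde T=Z_1-V$, we have $L(\tilde\Gamma_\lambda)=\ell+\|\tilde T\|^2$.

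With probability tending to one, $Z_1\in\mathcal C$. In case (ii) this is Lemma A.7. In case (i) it follows from $\sigma_1(Z_1)^2=O_p(k+p)=o_p(\lambda n)$ and Lemma A.2(i). We work on this event and on that of Lemma A.2(i). Projection onto a convex set is nonexpansive, so $\|\tilde T\|_\Omega\le\|T(\hat M)\|_\Omega$.

Lemma A.3(b) and (5) give $J(\hat M)\le J(M^*)+o_p(R^*)$. Combining this with Lemma A.3(d) and (5), we obtain
$$\|\tilde T\|_\Omega^2\le\begin{cases}x^*+o_p(R^*)&\text{if }c_k=0,\\2C_A^2x^*+o_p(R^*)&\text{in general.}\end{cases}\tag{9}$$

(i) Let $P_D$ project onto the column space of $D$. Since $p=o(n)$, we have $\sigma_1(P_DZ_2)=o_p(\sqrt n)$ and $\sigma_1(Z_2)^2\le(1+o_p(1))n$. Expanding $W$ gives $W\preceq(1+o_p(1))nN$. As $m/n\to1$, this yields $N^{-1}\preceq(1+o_p(1))\Omega$.

Furthermore, $\tilde T/2\in\mathcal C$, so $\tilde T^\top\tilde T\preceq72\lambda nN$. Because $n\,\mathrm{tr}(N-I)=\ell$,
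$$\|\tilde T\|^2=\|\tilde T\|^2_{N^{-1}}+\|\tilde T\|^2_{I-N^{-1}}\le(1+o_p(1))\|\tilde T\|_\Omega^2+72\lambda\ell .$$
Since $\lambda\to0$, the assertion follows from (9) and Lemma A.3(a).

(ii) Let $\Pi$ project onto the eigenvectors of $D^\top D$ whose eigenvalues exceed $\kappa n$, where $\kappa$ is a constant. Its rank is at most $\ell/(\kappa n)$. With probability tending to one, both $\sigma_1(Z_1)$ and $\sigma_1(Z_2)$ are at most $3\sqrt n$, and then
$$\|\tilde T\Pi\|\le\sqrt\lambda\,\|(D+Z_2)\Pi\|+\|Z_1\Pi\|\le\Big\{\sqrt\lambda+\frac{3(1+\sqrt\lambda)}{\sqrt\kappa}\Big\}\sqrt\ell .$$
Choose $\kappa$ so that the square of the expression in braces is less than $\rho-1$. In the remaining directions,
$$I-\Pi\preceq(1+\kappa)N^{-1}\preceq C\Omega .$$
Thus $\|\tilde T(I-\Pi)\|^2\le Cx^*+o_p(R^*)$ by (9). Adding the two parts proves (2). □

*Proof of Theorem 5.2.* For each $n$, consider the matrix inequality
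$$(y-\hat\Gamma(y))^\top(y-\hat\Gamma(y))\preceq\rho\,y^\top P_F^\perp y.\tag{10}$$

Suppose first that (10) fails on a set of positive measure. A measurable function is approximately continuous almost everywhere. Hence we can choose $y$ in this set at which $\hat\Gamma$ is approximately continuous and $P_F^\perp y\ne0$. As in Lemma A.6, there is $\Phi\succ0$ with
$$\|(y-\hat\Gamma(y))\Phi^{1/2}\|^2>\rho\|P_F^\perp y\Phi^{1/2}\|^2 .$$
Take $\Gamma_*=y$ and $\Sigma_*=s^2\Phi^{-1}$. As $s\to0$, $s^2L(\hat\Gamma)$ converges in probability to the left-hand side. The right-hand side equals $s^2\rho\ell$, and $R^*-\ell\le kp$. For small $s$, we therefore have $\ell\ge n$, and the event in the theorem has probability at least $1-1/n$.

Now suppose that (10) holds almost everywhere. Take $\Gamma_*=0$ and $\Sigma_*=I$. Then $\ell=0$, $R^*=p$, and (C4) holds as in the proof of Theorem 4.3. Fix $\rho'\in(\rho,\rho_*)$. We claim that, with probability tending to one, at least $c\min(k,p)$ eigenvalues of $Y^\top YW_0^{-1}$ exceed $\rho'$.

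The largest $\min(k,p)$ eigenvalues are $1/(1-q_i)$, where the $q_i$ are the squared cosines of the principal angles between a fixed $k$-dimensional and a uniformly random $p$-dimensional subspace of $\mathbb R^n$. Their joint law is symmetric in $k$ and $p$. There are three cases.

- If $c_k,c_p>0$, Wachter (1980) shows that the empirical distribution of the $q_i$ converges in probability to a law whose support has upper endpoint $\{\sqrt{c_k(1-c_p)}+\sqrt{c_p(1-c_k)}\}^2=1-1/\rho_*$.
- If $c_p=0$, then $Y^\top Y/n-I_p$ and $W_0/(n-k)-I_p$ tend to zero in operator norm. All eigenvalues therefore tend to $1/(1-c_k)=\rho_*$.
- If $c_k=0$, the previous case and symmetry apply.

This proves the claim. By (10) and Weyl's inequality,
$$\sigma_i(\hat\Gamma W_0^{-1/2})\ge\sigma_i(YW_0^{-1/2})-\sqrt\rho .$$
Together with $W_0\succeq c_0nI$, this gives $L(\hat\Gamma)\ge cn\min(k,p)\ge ckp$ with probability tending to one. Since $k\to\infty$, this exceeds $\rho\ell+C(R^*-\ell)=Cp$.

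Choosing the appropriate parameter for each $n$ proves the first assertion. If $c_k+c_p>0$, then $\rho_*>1$. Taking $C=\rho\in(1,\rho_*)$ and using Lemma A.3(a) excludes $L(\hat\Gamma)\le(1+o_p(1))L^*$. If $c_k=c_p=0$, Theorem 5.1(i) provides the required estimator. □
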